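# ON DIAGONAL PIVOTING WITH FREE VARIABLES IN INTERIOR POINT METHODS

Claude

*Autonomous unpublished manuscript*

Free variables put zeros on the diagonal of the scaling matrix of an interior point method, and regularization removes them. We ask how many of the free variables have to be regularized if the augmented system is to be factored with $1\times1$ pivots. We work in exact arithmetic, with independent constraints and independent free columns.

For the existence of the factorization, the answer is one in each connected block that has only free variables, and none elsewhere. This follows from a criterion for all symmetric matrices that split into a positive and a negative semidefinite diagonal block with arbitrary coupling.

For sparsity the answer is different. Consider problems with $n$ variables, bounded treewidth, bounded row and column counts, and a nonnegative variable in each block. If at most $\rho\le n/2$ variables may be regularized, the sparsest factor has $\Theta(n^2/(\rho+1))$ nonzeros in the worst case. The lower bound comes from a well conditioned pentadiagonal matrix that has exactly one pivot order. If, in addition, every row and column is within bounded distance of a nonnegative variable, a factor of linear size exists without any regularization.

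KEY WORDS: Interior Point Methods, Free Variables, Symmetric Indefinite Factorization, Fill-in

## 1 INTRODUCTION

Each iteration of an interior point method solves a symmetric indefinite system. If all variables are nonnegative, this system can be factored with $1\times1$ pivots, for instance through the normal equations. A free variable has a zero in the scaling matrix, and the normal equations are then not available. Mészáros [12] restores them by replacing every such zero with a positive number, and shows how the resulting error can be removed. The alternative is to admit $2\times2$ pivots [4, 10].

Regularizing $\rho$ variables is a modification of rank $\rho$, which can be undone exactly with $\rho$ additional solves. It is therefore natural to ask how small $\rho$ can be if only $1\times1$ pivots are used. It is remarked in [12], with a reference to earlier work, that such pivots can be used even on the unregularized system. Some hypothesis beyond nonsingularity is needed for this, since one equation in one free variable gives a matrix with zero diagonal. We do not know of an exact condition in the literature, nor of a bound on the unavoidable fill-in. Our aim is to give both.

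Section 2 fixes the notation and Section 3 discusses earlier work. In Section 4 we prove that a pivot order exists if and only if each connected block of the problem contains a nonnegative or regularized variable. In Section 5 we give a banded problem for which a factor of linear size requires a constant fraction of the variables to be regularized. In Section 6 we prove a matching upper bound for bounded treewidth and bounded row and column counts. We also show there that no regularization is needed for sparsity when the nonnegative variables are well distributed. Section 7 summarizes the results and their limits.

## 2 THE AUGMENTED SYSTEM AND ITS PIVOT ORDERS

Consider the problem

$$\min\ c^Tx,\qquad Ax=b,\qquad x_j\ge0\quad(j\notin F), \tag{1}$$

where $A\in R^{m\times n}$. Throughout the paper, $A$ has full row rank and the columns indexed by $F$ are linearly independent. The search direction is computed with the augmented matrix

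$$M=\begin{bmatrix}-D&A^T\\A&0\end{bmatrix}, \tag{2}$$

where $D$ is diagonal, $D_{jj}>0$ for $j\notin F$, and $D_{jj}=0$ for $j\in F$. We call such a $D$ *admissible*. To *regularize* a free variable is to make its $D_{jj}$ positive, which gives a matrix (2) with a smaller set $F$. A column with $D_{jj}>0$ is called an *anchor*.

For a real symmetric matrix $K$, let $K[P]$ be the principal submatrix on $P$. If it is nonsingular, let $K/P$ be its Schur complement. Distinct indices $v_1,\dots,v_r$ form a *pivot sequence* if $K[\{v_1,\dots,v_i\}]$ is nonsingular for every $i$. The sequence is *complete* if $r=\operatorname{rank}K$, that is, if the remaining Schur complement is zero. A complete sequence of a nonsingular matrix is a *pivot order*. Pivot orders correspond to factorizations

$$\Pi K\Pi^T=L\Lambda L^T$$

with $\Pi$ a permutation matrix, $L$ unit lower triangular and $\Lambda$ diagonal.

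**Lemma 2.1.** *The pivot orders of $M$ are the same for all admissible $D$.*

*Proof.* Take the principal submatrix belonging to some columns and rows of $A$, and let $D'$ and $A'$ be its blocks. If $(x,y)$ is in its kernel, then $x^TD'x=x^TA'^Ty=0$. Hence the kernel is given by $D'x=0$, $A'x=0$, $A'^Ty=0$. These conditions depend on $D$ only through $F$. □

The *width* of a pivot order of $M$ is the largest number of nonzeros in a column of $L$, over all admissible $D$. The entries of $L$ are rational functions of $D$. To bound the width, it therefore suffices to consider one $D$ whose positive entries are algebraically independent over the field generated by the entries of $A$.

The *graph* of $K$ joins $i\ne j$ when $K_{ij}\neq0$, and the *components* of $K$ are those of this graph. The graph $G$ of $M$ is the bipartite row–column graph of $A$. Its components are the blocks of problem (1).

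We let $k\ge1$ be an upper bound on the treewidth of $G$, and $\Delta$ an upper bound on the number of nonzeros in a row or column of $A$. The treewidth is the least possible value, over all orderings, of the largest number of subdiagonal entries in a column of the symbolic factor. Thus $k+1$ is the natural benchmark for the width.

## 3 DIAGONAL PIVOTS IN SADDLE POINT MATRICES

We call a symmetric matrix $K$ *quasi-semidefinite* if its indices are divided into two *sides* $V_+$ and $V_-$ such that $K[V_+]$ is positive semidefinite and $K[V_-]$ is negative semidefinite. The matrix (2) is of this kind. So are the augmented matrices of convex quadratic programming and many of the saddle point matrices in [2].

If both blocks are definite, every ordering is a pivot order, as shown by Vanderbei [16]. For saddle point matrices with a definite leading block, sufficient conditions and ordering methods were given by Tůma [15], Bridson [3], and de Niet and Wubs [6]. With free variables neither block is definite. The regularization of [12], later extended to conic problems by Anjos and Burer [1], avoids this case.

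If $2\times2$ pivots are admitted, zero diagonal entries cost little. Solomonik [14] factors every nonsingular symmetric matrix of given treewidth within the same asymptotic bound as a positive definite one. Examples in [13, 14] show that particular pivot choices cause avoidable fill-in. The lower bound of Section 5 holds for all orders of $1\times1$ pivots.

Our existence criterion has a counterpart over the field of two elements. By the work of Hannenhalli and Pevzner [11] on sorting by reversals, a symmetric binary matrix has a complete pivot sequence if and only if each nontrivial component has a nonzero diagonal entry. See Cooper and Davis [5] for the matrix formulation. The idea of examining the components that a pivot leaves with zero diagonal comes from that theory.

Over the reals the same statement is false. The matrix

$$\begin{bmatrix}-1&1&1\\1&-1&1\\1&1&-1\end{bmatrix}$$

is connected and nonsingular, but all its principal minors of order two vanish. We show next that the statement does hold for quasi-semidefinite matrices.

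## 4 EXISTENCE OF A PIVOT ORDER

A component is *hollow* if all its diagonal entries are zero. A symmetric matrix is *anchored* if it has no hollow component with two or more vertices. A nonsingular anchored matrix has no hollow component at all.

**Lemma 4.1.** *Let $K$ be quasi-semidefinite and $K_{vv}\ne0$. Then $K/v$ is quasi-semidefinite with the same sides, and $(K/v)_{uu}\neq0$ for each neighbor $u$ of $v$ on the opposite side. In the matrix (2), an anchor that has not been eliminated has a nonzero diagonal entry after any pivot sequence.*

*Proof.* By symmetry, let $v\in V_+$. The new block on $V_+\setminus\{v\}$ is a Schur complement of a positive semidefinite matrix. A positive semidefinite matrix is subtracted from the block on $V_-$. In particular, $(K/v)_{uu}\le-K_{uv}^2/K_{vv}<0$.

Let $j$ be an anchor outside the set $P$ of a pivot sequence of $M$. The matrix $M+D_{jj}e_je_j^T$ is quasi-semidefinite and admits the same sequence. The first part then gives $(M/P)_{jj}+D_{jj}\le0$. □

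A pivot may create hollow components, and no later pivot can enter them. The next lemma allows us to go back and eliminate them together with the pivot that created them.

**Lemma 4.2.** *Let $K$ be symmetric and anchored, and let $K[P]$ be nonsingular and anchored. Let $Z$ be the union of the hollow components of $K/P$ that have at least two vertices. Then $K[P\cup Z]$ is anchored.*

*Proof.* Suppose that $C$ is a hollow component of $K[P\cup Z]$ with $|C|\ge2$. If $C$ met $P$, it would contain a component of $K[P]$, and hence a nonzero diagonal entry. So $C\subseteq Z$, and $C$ has no neighbor in $P$.

The rows of $C$ are therefore not changed by the elimination of $P$. In $K/P$ they are supported in $Z$, so the same is true in $K$. It follows that $C$ is a hollow component of $K$, a contradiction. □

**Theorem 4.3.** *A quasi-semidefinite matrix $K$ of order $N$ has a complete pivot sequence if and only if it is anchored. In that case a complete sequence can be found with $O(N^3)$ arithmetic operations.*

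*Proof.* A hollow component is not changed by pivots outside it, so none of its indices can ever be a pivot. If it has two or more vertices, the Schur complement never becomes zero. This proves necessity.

For sufficiency we use induction on $N$. Components can be treated separately, so let $K$ be connected, with $N\ge2$. If one side is empty, then $K$ and its Schur complements are semidefinite. We can then pivot on nonzero diagonal entries until the matrix vanishes.

Let both sides be nonempty. Take $x$ with $K_{xx}\ne0$ and a shortest path from $x$ to the opposite side. Let $vu$ be its last edge. Either $v=x$ or $v$ has a neighbor on its own side. In the second case semidefiniteness gives $K_{vv}\ne0$, so this holds in both cases.

Define $Z$ as in Lemma 4.2 for $P=\{v\}$. Put $Y=\{v\}\cup Z$, and let $U$ consist of the other indices. By Lemma 4.1 we have $u\in U$. Thus $K[Y]$ is smaller than $K$, and it is anchored by Lemma 4.2. By induction it has a complete pivot sequence, say with index set $P'$. This sequence need not begin with $v$.

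Let $g$ be column $v$ of $K$. Since $Z$ is a union of components of $K/v$, we have

$$K=K_1+(K/v)[U],\qquad K_1=\frac{gg^T}{K_{vv}}+(K/v)[Z],$$

where the smaller matrices are padded with zeros. The matrices $K_1$ and $K$ agree in the rows of $Y$, and

$$\operatorname{rank}K_1=1+\operatorname{rank}\,(K/v)[Z]=\operatorname{rank}K[Y]=|P'|.$$

Hence $K_1/P'=0$, and $K/P'$ is $(K/v)[U]$ padded with zeros. The matrix $(K/v)[U]$ is quasi-semidefinite, and it is anchored by the definition of $Z$. By induction it has a complete pivot sequence, which we append to the first one.

Each step of this recursion costs $O(N^2)$ operations and divides the index set into smaller nonempty parts. There are $O(N)$ steps. □

**Corollary 4.4.** *The matrix (2) has a pivot order if and only if every component of $G$ contains an anchor. The same order then serves for every admissible $D$. The least number of variables that must be regularized for a pivot order to exist is the number of components whose variables are all free.*

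*Proof.* The nonzero diagonal entries of $M$ are those of the anchors, and every component contains a column. Apply Theorem 4.3 and Lemma 2.1. □

In a connected problem, a single nonnegative variable is therefore enough, however many free variables there are.

## 5 UNAVOIDABLE FILL-IN AND GROWTH

Let $x_0\ge0$, let $x_1,\dots,x_m$ be free, and take the constraints

$$\begin{aligned}x_{i-1}+x_i+2x_{i+1}&=b_i&&(i\text{ odd}),\\ x_i&=b_i&&(i\text{ even}),\end{aligned}\qquad i=1,\dots,m, \tag{3}$$

where $x_{m+1}$ is omitted.

For even $i\ge2$, let $p_i$ denote column $i$ and $q_i$ row $i$. For odd $i$, let $p_i$ denote row $i$ and $q_i$ column $i$. Let $p_0$ be column $0$. Then $G$ is the path $p_0,p_1,\dots,p_m$ with a leaf $q_i$ attached to $p_i$ for each $i\ge1$. The entry on the edge $p_iq_i$ is $1$. The entry $w_i$ on the edge $p_ip_{i+1}$ is $1$ for even $i$ and $2$ for odd $i$.

In the ordering $p_0,p_1,q_1,p_2,q_2,\dots$ the matrix $M$ is pentadiagonal. A system with $M$ is solved by substitution, first for $p_1,\dots,p_m$, then for $p_0$, and then for the leaves. For $D_{00}=1$ this gives $\|M^{-1}\|_\infty\le5$, while $\|M\|_\infty\le4$.

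If all free variables are regularized, the normal matrix is pentadiagonal as well. Without regularization, the $2\times2$ pivots $\{p_i,q_i\}$ give a factor of linear size.

**Theorem 5.1.** *Let $0\le\rho<m$. Let $K$ be obtained from an augmented matrix of (3) by changing at most $\rho$ zero diagonal entries to arbitrary values. Put $\ell=(m-\rho)/(\rho+1)$. Then for every pivot order of $K$:*

*(a) the factor $L$ has at least $\dfrac{(m-\rho)^2}{4(\rho+1)}$ subdiagonal nonzeros;*

*(b) some entry of $K$ or of an intermediate Schur complement has absolute value at least $2^{(\ell-7)/4}$.*

*For $\rho=0$, the only pivot order is $p_0,p_1,\dots,p_m,q_m,\dots,q_1$.*

*Proof.* We use three elementary facts.

1. An index with zero diagonal entry is eliminated later than one of its neighbors.
2. A nonsingular symmetric matrix with zero diagonal and bipartite graph has even order.
3. If $y\in E$ has a zero diagonal entry and $x$ is its only neighbor in $E$, then

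$$\det K[E]=-K_{xy}^2\det K[E\setminus\{x,y\}]. \tag{4}$$

A *run* is a maximal interval $[a,a']\subseteq\{1,\dots,m\}$ in which all $p_i$ and $q_i$ have zero diagonal entries. There are at most $\rho+1$ runs, and their total length is at least $m-\rho$.

Fix a run. By the first fact, $q_i$ comes after $p_i$ for each $i$ in the run. Hence $p_i$ comes after $p_{i-1}$ or $p_{i+1}$. The elimination times of $p_a,\dots,p_{a'}$ thus have no interior local minimum. They increase up to some $p_j$ and decrease after it.

Let $a\le i<j$, and let $E$ be the set of indices eliminated before $p_i$. It contains $p_a,\dots,p_{i-1}$, but not $q_i$ or $p_{i+1}$. We claim that

$$q_h\notin E\qquad(a\le h\le i). \tag{5}$$

Suppose that $q_h\in E$, and delete $p_h$ and $q_h$ from both $E$ and $E\cup\{p_i\}$. By (4), the two resulting principal submatrices are nonsingular. In each of them, the indices with subscripts $h+1,\dots,i$ form a union of hollow components. The sizes of these two unions differ by one, which contradicts the second fact. This proves (5).

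For $a\le h\le i+1$ put

$$\delta_h=\det K\big[(E\cup\{p_i\})\setminus\{p_h,\dots,p_i\}\big].$$

The numbers $\delta_i$ and $\delta_{i+1}$ are leading minors of the pivot order, so they are nonzero. By (4) and (5),

$$\delta_{h+2}=-w_h^2\,\delta_h\qquad(a\le h\le i-1). \tag{6}$$

Hence all $\delta_h$ are nonzero.

Up to sign, the entry of $K/E$ in position $(q_h,p_i)$ is the minor with rows $E\cup\{q_h\}$ and columns $E\cup\{p_i\}$, divided by $\delta_i$. Each nonzero term of this minor consists of a path from $q_h$ to $p_i$ and a term of the determinant on the remaining indices. The path is unique because $G$ is a tree. Therefore

$$(K/E)_{q_hp_i}=\pm\,w_hw_{h+1}\cdots w_{i-1}\,\frac{\delta_h}{\delta_i}\ne0\qquad(a\le h\le i). \tag{7}$$

The column of $L$ belonging to $p_i$ thus has at least $i-a+1$ subdiagonal nonzeros. The mirror argument gives $a'-i+1$ of them for $j<i\le a'$. The column of $p_j$ has a nonzero in row $q_j$.

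Put $\alpha=j-a$ and $\beta=a'-j$. The run has length $\lambda=\alpha+\beta+1$ and contributes at least

$$\frac{\alpha(\alpha+1)}2+\frac{\beta(\beta+1)}2+1\ \ge\ \frac{\lambda^2}4$$

nonzeros. Summing over the runs and applying the Cauchy–Schwarz inequality proves (a).

For (b) we may assume $\ell>7$. Take a run with $\lambda\ge\ell$, and suppose first that $\alpha\ge(\ell-1)/2$. If $h$ and $i$ are even, then (6) shows that the entry (7) has absolute value

$$\frac{w_{h+1}w_{h+3}\cdots w_{i-1}}{w_hw_{h+2}\cdots w_{i-2}}=2^{(i-h)/2}.$$

Choose $h$ and $i$ as the smallest and the largest even number in $[a,j-1]$. Then $(i-h)/2\ge(\alpha-3)/2\ge(\ell-7)/4$. If instead $\beta\ge(\ell-1)/2$, use the mirror argument with odd subscripts.

Finally, let $\rho=0$. By the first fact, $p_m$ comes after $p_{m-1}$, so $p_0,\dots,p_m$ are eliminated in this order. Once $q_h$ has been eliminated, the parity argument used for (5) shows that the number of eliminated indices with subscript greater than $h$ must stay even. No such index can therefore follow $q_h$. This leaves only the stated order, and Corollary 4.4 shows that it is a pivot order. □

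For $\rho=0$ and $m\ge2$, the sequence $p_0,p_1,q_1$ has three nonzero pivots but cannot be continued. Choosing arbitrary nonzero diagonal entries can thus fail even when a pivot order exists.

## 6 SPARSE PIVOT ORDERS

In this section every component of $G$ contains a nonnegative variable. We take $D$ with algebraically independent positive entries, as explained in Section 2. Our tool is the multifrontal method with delayed pivots of Duff and Reid [8], with Theorem 4.3 applied to each front.

A *separator tree* is a partition of the vertices of $G$ into sets $B_t$, indexed by the nodes of a rooted forest, with the following property: an edge between distinct sets $B_t$ and $B_u$ occurs only if one of $t,u$ is an ancestor of the other. Let $X_t$ be the union of the sets in the subtree of $t$. Let $Q_t$ be the set of neighbors of $X_t$ outside $X_t$, and put

$$f=\max_t|B_t\cup Q_t|.$$

We visit the nodes with children before parents. At node $t$, let $S$ be the current Schur complement, and let $W_t$ consist of the indices of $X_t$ that are not yet eliminated. If $S[W_t]$ is not anchored, the procedure *fails*. Otherwise, let $P_t$ be the index set of a complete pivot sequence of $S[W_t]$. We use two versions of the next step.

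- In the *plain* version we eliminate $P_t$, and put $Z_t=\emptyset$.
- In the *absorbing* version we let $Z_t$ be the union of the hollow components of $S/P_t$, and eliminate $P_t\cup Z_t$.

The absorbing step is possible, and it keeps $S$ anchored. Indeed, suppose that $S$ is anchored, as it is initially. The matrix $S[P_t]$ has a pivot order, so it is anchored too. Then $S[P_t\cup Z_t]$ is anchored by Lemma 4.2. It is nonsingular because $Z_t$ is a union of components of the nonsingular matrix $S/P_t$. Theorem 4.3 gives a pivot order for it. The next Schur complement is $S/P_t$ with the rows and columns of $Z_t$ deleted, which is anchored.

A visited node is *maximal* if it has no visited parent. An index is *delayed* if its node has been visited but it has not been eliminated.

**Lemma 6.1.** *As long as the procedure has not failed, the following statements hold in both versions.*

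*(i) An entry $S_{ij}$ differs from $M_{ij}$ only if $i,j\in X_c\cup Q_c$ for some maximal visited node $c$.*

*(ii) If $c$ is maximal, the row of a delayed index in $X_c$ is supported in $Q_c$.*

*(iii) The columns of $L$ produced at $t$ are supported in $W_t\cup Q_t\cup Z_t$, and $|W_t\cup Q_t|\le2f$.*

*Statements (i) and (ii) also hold for $S/P_t$, with $t$ counted as visited. If the procedure never fails, it produces a pivot order.*

*Proof.* Assume (i) and (ii) before the visit of $t$. The only maximal nodes $c$ for which $X_c\cup Q_c$ meets $X_t$ are the children of $t$. For these we have $Q_c\subseteq B_t\cup Q_t$. Hence the rows of $W_t$ are supported in $W_t\cup Q_t$.

Eliminating $P_t$ changes only entries within this set. By completeness, it leaves a zero block on $W_t\setminus P_t$. Deleting $Z_t$ changes no other entry. This proves (i) and (ii) after the visit.

The rows of $Z_t$ are supported in $Z_t$ in the matrix $S/P_t$. In $S$ they are therefore supported in $Z_t\cup W_t\cup Q_t$. This gives the first part of (iii).

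Before the visit, the delayed rows in $X_t$ are linearly independent and supported in $B_t\cup Q_t$. There are at most $f$ of them, which gives the second part. Finally, $Q_t=\emptyset$ at a root, so (ii) and nonsingularity leave no delayed index there. □

We first match the lower bound of Section 5.

**Theorem 6.2.** *Suppose that every component of $G$ contains a nonnegative variable. For each integer $0\le\rho\le n$ there is a set of at most $\rho$ free variables whose regularization, by arbitrary positive values, gives a matrix with a pivot order of width*

$$O\!\left(\frac{k\Delta^3n}{\rho+1}\right).$$

*Proof.* Let $G'$ be the graph on the columns in which two columns are adjacent if they share a row. Take a tree decomposition of $G$ and replace each row in each bag by its columns. This gives a tree decomposition of $G'$ with bags of size at most $\kappa=(k+1)\Delta$. By the usual refinement, we may assume that it is rooted and binary, and that each node is the highest occurrence of at most one column. Give a node weight $1$ if it is such an occurrence, and weight $0$ otherwise.

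Put

$$\sigma=\left\lfloor\frac{\kappa(\Delta+1)n}{\rho+1}\right\rfloor+1 .$$

Working upwards, cut off a subtree whenever its remaining weight reaches $\sigma$. The resulting pieces have weight less than $2\sigma$, and at most $n/\sigma$ of them are different from the root piece. The pieces form a rooted tree.

Put each column into the set $B_t$ of the piece that contains its highest occurrence. The columns of a row are pairwise adjacent in $G'$, so their pieces lie on one path to the root. Put the row into the lowest of these pieces.

This is a separator tree of $G$. All rows meeting a column of $X_t$ belong to $X_t$. Hence $Q_t$ consists of columns, and these lie in the top bag of piece $t$. Therefore

$$|Q_t|\le\kappa,\qquad|B_t|\le2\sigma(\Delta+1).$$

For each $t$, make every column of $Q_t$ an anchor. Also make one column an anchor in each component of $G[B_t]$ that has a neighbor in $Q_t$. Such a component contains a column, because each row of $B_t$ meets a column of $B_t$. The root needs no new anchor, so at most $\kappa(\Delta+1)n/\sigma<\rho+1$ variables are regularized.

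We show that the plain procedure does not fail. Suppose that $C$ is a hollow component of $S[W_t]$ with $|C|\ge2$. By Lemma 4.1 it contains no anchor, so it is disjoint from $Q_c$ for every child $c$ of $t$. By Lemma 6.1(ii) it then contains no delayed index. By Lemma 6.1(i) its rows are unchanged.

Thus $C$ is a component of $G[B_t]$ with no neighbor in $X_t\setminus B_t$. Since it has no anchor, it has no neighbor in $Q_t$ either. So $C$ is a component of $G$ without a nonnegative variable, a contradiction.

The width is at most $2f\le4\sigma(\Delta+1)+2\kappa$, which is of the stated order. □

**Corollary 6.3.** *Fix $k\ge1$ and $\Delta\ge3$, and let $0\le\rho\le n/2$. Consider the problems (1) with these bounds and with a nonnegative variable in each component. Minimize the number of nonzeros of $L$ over all choices of at most $\rho$ regularized variables and over all pivot orders. The worst case of this minimum is $\Theta(n^2/(\rho+1))$.*

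*Proof.* The factor has $m+n\le2n$ columns, so Theorem 6.2 gives the upper bound. Problem (3) has treewidth $1$ and at most three nonzeros in each row and column. Theorem 5.1(a) gives the lower bound. □

In problem (3), most vertices are far from the only nonnegative variable. We now show that the difficulty disappears when this is not so.

We say that problem (1) has *clusters of size $s$* if the vertices of $G$ can be partitioned into connected sets of at most $s$ vertices, each containing a nonnegative variable. Suppose, for example, that every vertex is within distance $r$ of a nonnegative variable and that $\Delta\ge2$. Breadth-first search from all these variables at once then gives clusters of size $\Delta^{r+1}$. The free columns may still form a large connected submatrix.

Contracting the clusters gives a minor $H$ of $G$, which again has treewidth at most $k$.

**Theorem 6.4.** *Suppose that problem (1) has clusters of size $s$. Then there is an ordering that is a pivot order of width at most $2(k+1)s$ for all matrices with the nonzero pattern of $A$, except those in a proper algebraic subset. No variable is regularized.*

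*Proof.* First let the nonzero entries of $A$ be algebraically independent over the rationals. An optimal elimination ordering of $H$ has an elimination forest in which every subtree has at most $k$ outside neighbors. This is a separator tree in which each $B_t$ is one cluster, and $f\le(k+1)s$.

Run the plain procedure. Before the visit of $t$, the entry on an edge of $G[B_t]$ equals its original value minus a rational function of other entries. It is therefore nonzero. So $B_t$ is connected in $S$ and contains an anchor.

By Lemma 6.1(ii), the delayed indices are pairwise nonadjacent. Every component of $S[W_t]$ with two or more vertices therefore meets $B_t$ and contains its anchor. The procedure does not fail, and the width is at most $2f$.

The entries of $L$ that vanish for these data vanish identically. By Lemma 2.1, the order remains valid for every matrix of the same pattern whose leading minors are nonzero when the positive entries of $D$ are $1$. These minors are nonzero polynomials in the entries of $A$. □

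The product $ks$ cannot be improved. Take $k$ rows, each with its own nonnegative slack. Add $kq$ free columns, each of which meets these $k$ rows and one further row of its own. The treewidth is at most $k$, and there are clusters of size $s=2q+2$. In any pivot order, the first index that is not a slack is one of the $k$ rows. Its column of $L$ has at least $kq=k(s-2)/2$ nonzeros.

For special values of the entries, cancellation can disconnect a cluster before it is reached. The absorbing procedure overcomes this at the cost of a larger constant.

A *tree partition* of a graph is a partition of its vertices, indexed by the nodes of a tree, such that each edge lies within a part or joins the parts of adjacent nodes. Tree partitions were used for Gaussian elimination in [9]. We need the following result of Wood [17], which improves a constant of Ding and Oporowski [7]: a graph of treewidth at most $\tau$ and maximum degree at most $d$, where $d\ge1$, has a tree partition with parts of size at most $9(\tau+1)d$.

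**Theorem 6.5.** *Suppose that problem (1) has clusters of size $s$. Then, whatever the values of its entries, the unregularized matrix (2) has a pivot order of width at most $72(k+1)s^4\Delta^3$.*

*Proof.* The graph $H$ has maximum degree at most $d=s\Delta$. Let $H^2$ join the clusters at distance one or two in $H$. Its maximum degree is at most $d^2$. Replacing each bag of a tree decomposition of $H$ by its closed neighborhood gives a tree decomposition of $H^2$ with bags of size at most $(k+1)(d+1)$.

Hence $H^2$ has a tree partition with at most $18(k+1)d^3$ clusters in each part. Root the tree and let $B_t$ be the union of the clusters at $t$. We obtain a separator tree with

$$|B_t|\le w:=18(k+1)s^4\Delta^3,$$

in which $Q_t$ is contained in the set of the parent of $t$.

Call a cluster in $B_t$ *upper* if it has a neighbor in the set of the parent of $t$. An upper cluster has no neighbor in the set of a child of $t$, since otherwise $H^2$ would have an edge between the parts of nonadjacent nodes. It is therefore disjoint from every $Q_c$.

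Run the absorbing procedure. While $t$ is unvisited, Lemma 6.1(i) shows that the entries within its upper clusters do not change. Each such cluster stays connected to its anchor. It therefore meets no hollow component, and none of its vertices is absorbed.

The procedure does not fail at $t$. Let $C$ be a component of $S[W_t]$. If $C$ meets an upper cluster of $B_t$, it contains an anchor. Otherwise, Lemma 6.1(i) shows that $C$ has no neighbor outside $W_t$. Then $C$ is a component of $S$, which is nonsingular and anchored. In neither case is $C$ hollow.

It remains to bound the set in Lemma 6.1(iii). The delayed rows in $W_t$ are independent and supported in $B_t$, so $|W_t|\le2w$. At the root, $Q_t$ and $Z_t$ are empty.

Otherwise let $p$ be the parent of $t$. Let $U$ be the union of $B_p$ and the sets $X_c$ of the visited children $c$ of $p$, including $t$. We claim that $Z_t\subseteq U$.

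Since $S$ is anchored, each hollow component of $S/P_t$ contains a neighbor of $P_t$ in $S$, and so it meets $U$. By Lemma 6.1(i), an edge of $S/P_t$ that leaves $U$ is an edge of $G$. Such an edge joins $B_p$ to the set of the parent of $p$ or of an unvisited child of $p$. In both cases one of its ends lies in an upper cluster of an unvisited node. A hollow component cannot contain this edge, which proves the claim.

In the nonsingular matrix $S/P_t$, the rows belonging to $U\setminus B_p$ are supported in $B_p$. There are at most $w$ of them. Hence $|Q_t\cup Z_t|\le2w$, and the width is at most $4w$. □

For bounded $s$ and $\Delta$ the width is $O(k)$. The zero diagonal entries then cost only a constant factor over the best symbolic width.

## 7 CONCLUDING REMARKS

Regularization makes a factorization with $1\times1$ pivots possible, and it also makes that factorization sparse. The first purpose needs only one nonnegative or regularized variable in each block. The second can need a constant fraction of all variables, even for a well conditioned band matrix. For bounded treewidth and bounded row and column counts, Corollary 6.3 gives the worst-case trade-off up to a constant factor. Theorems 6.4 and 6.5 show that well distributed nonnegative variables can take the place of regularized ones.

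All results concern exact arithmetic, and we report no computational experiments. In particular, Lemma 2.1 does not say that one pivot order is numerically acceptable in every iteration. Theorem 5.1(b) shows that exponential growth can be unavoidable, and we prove no growth bound for the orders of Section 6.

Problem (3) would be removed by a presolve that eliminates free variables, such as the one in [12]. Each such elimination is a $2\times2$ pivot on the augmented matrix, so the example shows that diagonal pivots cannot always imitate this presolve at comparable cost. We do not know whether the quadratic gap persists, for bounded treewidth and bounded counts, when the free columns form a fully indecomposable square matrix. We also do not know whether the bound $O(ks)$ of Theorem 6.4 holds for all values of the entries.
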